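# When Is Privacy Still Free? Ad-Supported Services with Many Privacy Options and Standard Normal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feigenbaum, Mitzenmacher, and Zervas showed that, under standard normal utilities, a website should make its one privacy option free if a private user is worth a large enough fraction $\gamma$ of a targeted user. We ask whether any privacy remains free when the site has $n$ options. Utilities are jointly normal with mean zero and variance one, and every private user is worth $\gamma$. We study the least threshold on $\gamma$ that guarantees a free option for all correlation matrices in which the smallest correlation between an option and the targeted service is $\rho$. For $\rho\ge 1/2$, the threshold is $(\pi-\arccos\rho)/(\pi+\arccos\rho)$ for every $n$. For $0<\rho<1/2$, it tends to 1, and we find the rate up to a constant factor. For $\rho\le0$, it equals 1 as soon as $n\ge3$. In the same model, we show that imposing costs on users multiplies revenue by at most $4/3$ over the best selection of free options, and that this is tight. Finally, for competing sites with independent utilities, we give conditions under which free privacy is a dominant strategy and a Prisoner's Dilemma results.

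## 1 Introduction

Ad-supported websites rarely offer just one way of avoiding targeted ads. A user may reject cookies, browse while signed out, or change an account setting, and users disagree about which is best. The operator decides how much effort each alternative takes. These decisions matter: in a field experiment, Farronato, Fradkin, and Lin [5] find that placing a consent option behind extra clicks strongly affects what users choose.

Feigenbaum, Mitzenmacher, and Zervas [6] asked when an operator would choose to impose no effort at all. In their model, there is a single privacy option, and a private user is worth $\gamma$ times as much as a targeted one. With independent standard normal utilities, the option should be free whenever $\gamma\ge\sqrt2-1$. Their threshold rises with the correlation between the two utilities, so low correlation appears to favor free privacy.

We ask what survives when there are $n$ options, each of which satisfies the assumptions of [6] on its own. Utilities are jointly standard normal, and all private users are worth $\gamma$. Let $\rho$ be the smallest correlation between an option and the targeted service. Let $\gamma_n(\rho)$ be the least threshold above which the operator makes some option free, whatever the remaining correlations are. We obtain the following results.

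- **A phase transition at $\rho=1/2$.** With $\theta=\arccos\rho$ and $\eta=\frac{(1+\rho)(1-2\rho)}{\rho^2(1-\rho)}$,
$$
\gamma_n(\rho)=\begin{cases}
(\pi-\theta)/(\pi+\theta) & \text{if } 1/2\le\rho<1,\ n\ge1,\\
1-\Theta\big((\sqrt{\ln n}/n)^{\eta}\big) & \text{if } 0<\rho<1/2 \text{ is fixed},\ n\to\infty,\\
1 & \text{if } -1<\rho\le0,\ n\ge3.
\end{cases}
$$
Thus it is high correlation that protects free privacy from the addition of options. The supremum of $\gamma_n(\rho)$ over $n$ falls from $1$ to $1/2$ as $\rho$ reaches $1/2$.
- **The exact worst-case value of imposing costs.** For every $n$, $\gamma$, and correlation matrix, optimal costs earn at most $4/3$ times as much as the best selection of free options. No smaller constant works.
- **A Prisoner's Dilemma with utility-maximizing users.** Suppose that utilities are independent across competing sites, that a site's options share a correlation $\rho\ge1/2$ with its targeted service, and that $\gamma$ exceeds the threshold. Then making all options free is strictly dominant for that site. With enough identical sites, all would earn more if none offered privacy.

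## 2 Related Work

We know of no earlier analysis of how the free-privacy threshold depends on the number of options. The closest work is [6], whose single-provider model is our case $n=1$. Their threshold needs a correction at high correlation (Remark 1).

Berbeglia, Flores, and Gallego [1] study *refined assortment optimization*, in which a seller may make products harder to obtain instead of withdrawing them. Our provider solves an instance of this problem. Building on Berbeglia and Joret [2], they bound the gain from refinement for all regular choice models. In our setting, their bounds give the factors $2-\gamma$ and $1+\ln2$. Theorem 4 finds the best constant, $4/3$.

Tokarski [9] compares additive burdens with quality reductions as screening devices for a welfare-maximizing designer with two goods. Huang and Sankar [7] study competition among free services that differ in privacy risk, with users who vary in a one-dimensional risk tolerance.

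Chernozhukov, Chetverikov, and Kato [4] use the fact that the maximum of correlated standard normal variables has a density equal to the normal density times a nondecreasing function, an idea that goes back to Ylvisaker [10]. Our Lemma 2 is a variant that conditions on a tail rather than a point. We combine it with the classical single-crossing argument (see Karlin [8]).

## 3 A single provider with many options

A user has utility $X$ for the targeted service and $Y_j$ for privacy option $j$, where $1\le j\le n$. A *market* is a nonsingular normal distribution of $(X,Y_1,\dots,Y_n)$ with means 0 and variances 1. Let $\rho_j$ be the correlation of $X$ and $Y_j$. We number the options so that $\rho=\rho_1=\min_j\rho_j$, and we set $\theta=\arccos\rho$.

The provider chooses a *menu* of costs $c\in[0,\infty]^n$. Option $j$ is *free* if $c_j=0$ and withheld if $c_j=\infty$. Each user takes the largest of $X$, the values $Y_j-c_j$, and $0$ (abstaining). Let $s$ be the fraction of targeted users and $q$ the fraction who use the service in any form. For $0<\gamma<1$, the revenue is
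$$r=s+\gamma(q-s)=\gamma q+(1-\gamma)s. \tag{1}$$
Revenue is continuous on the compact set $[0,\infty]^n$, so an optimal menu exists.

We define $\gamma_n(\rho)$ as the supremum of those $\gamma$ for which some market with $n$ options and least correlation $\rho$ has an optimal menu with no free option.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$, $\lambda=\phi/\bar\Phi$, and $\kappa=\gamma/(1-\gamma)$. Because $1/\lambda(x)=\int_0^\infty e^{-xu-u^2/2}\,du$, the function $\lambda$ is increasing and, by the Cauchy–Schwarz inequality, strictly log-concave.

Withholding every option earns $1/2$. Suppose instead that option 1 alone is offered, at no cost. Then $q=(\pi+\theta)/2\pi$, and the users split evenly by symmetry. This earns
$$r_1=(1+\gamma)\frac{\pi+\theta}{4\pi}. \tag{2}$$

For general menus, write $Y_j=\rho_jX+\beta_jV_j$, where $\beta_j=\sqrt{1-\rho_j^2}$. The $V_j$ are standard normal, and the vector $V$ is independent of $X$. Put
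$$a_j=\rho_j/\beta_j,\qquad b_j=(1-\rho_j)/\beta_j,\qquad d_j=c_j/\beta_j,$$
and let $a=a_1$ and $b=b_1$. Then $a_j\ge a$ and $b_j\le b$ for all $j$. Moreover, $a\ge b$ exactly when $\rho\ge1/2$.

For use in Section 5, we allow abstaining to have any utility $o\ge0$. Unless stated otherwise, $o=0$. When $\rho>0$, define
$$D_j=V_j-d_j-b_jo,\qquad A=\max_j \frac{D_j}{a_j},\qquad B=\max_j\frac{D_j}{b_j},\qquad M=\max_jD_j .$$
Up to null events, a user participates when $X>o-A_+$ and is targeted when $X>o+B_+$, where $x_+=\max(x,0)$. Hence
$$r=\gamma\,\mathbb E\,\bar\Phi(o-A_+)+(1-\gamma)\,\mathbb E\,\bar\Phi(o+B_+). \tag{3}$$

The first lemma lets us use singular examples in lower bounds.

**Lemma 1.** *Fix $\gamma$ and $\rho_1,\dots,\rho_n\in(-1,1)$. Suppose that, for some possibly singular $V$, no optimal menu has a free option. Then the same holds in some market with these $\rho_j$.*

*Proof.* Menus with a free option form a compact set, so they all fall short of the optimum by a fixed positive amount. Replace $V_j$ by $\sqrt{1-\varepsilon^2}\,V_j+\varepsilon N_j$, with new independent standard normal $N_j$. The revenue from a user is determined by the signs of $X$, $Y_j-c_j$, and $Y_j-X-c_j$. Since $Y_j$ and $Y_j-X$ have bounded densities, the probability that any sign changes tends to 0 with $\varepsilon$, uniformly in $c$. The gap therefore persists for small $\varepsilon$. □

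### 3.1 High correlation, $\rho\ge1/2$

Making an option free attracts new users but also converts targeted ones. The other options have already captured part of each group, and the next lemma controls which part.

**Lemma 2.** *Let $W,W_1,\dots,W_n$ be jointly normal, possibly singular, with means 0 and variances 1. For any $g_j\in(-\infty,\infty]$, the probability*
$$\Pr[\,W_j\le x+g_j\text{ for all }j\mid W>x\,]$$
*is nondecreasing in $x$.*

*Proof.* Write $W_j=\tau_jW+N_j$, with $|\tau_j|\le1$ and $N$ independent of $W$. Let $\xi$ be uniform on $(0,1)$ and independent of $N$. Then $Q(x)=\bar\Phi^{-1}(\xi\bar\Phi(x))$ has the law of $W$ given $W>x$, and
$$Q'(x)=\lambda(x)/\lambda(Q(x))\in(0,1].$$
The probability in question is $\Pr[N_j\le g_j+x-\tau_jQ(x)\text{ for all }j]$. For every $\xi$, each function $x-\tau_jQ(x)$ is nondecreasing. □

**Lemma 3.** *Let $\rho\ge1/2$, $\gamma>(\pi-\theta)/(\pi+\theta)$, and $o\ge0$. In any menu with $c_1>0$, setting $c_1=0$ strictly increases revenue.*

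*Proof.* First consider the menu that withholds everything. By the symmetry of $X$ and $Y_1$, the gain is
$$\Delta=\bar\Phi(o)\left(\frac{1+\gamma}2\Big(1+\Pr[X\le o\mid Y_1>o]\Big)-1\right).$$
By Lemma 2, the conditional probability is at least its value $\theta/\pi$ at $o=0$. Thus $\Delta>0$.

Now take any menu with $c_1>0$. The change replaces $A$ by $\max(A,(V_1-bo)/a)$ and $B$ by $\max(B,(V_1-bo)/b)$. By Equation 3, the gain is
$$\int_0^\infty\!\Big(\tfrac{\gamma}{a}\,\phi\big(o-\tfrac ma\big)\Pr[aA\le m<V_1-bo]-\tfrac{1-\gamma}{b}\,\phi\big(o+\tfrac mb\big)\Pr[bB\le m<V_1-bo]\Big)dm .$$
Because $aA_+\le M_+\le bB_+$, this is at least
$$\int_0^\infty w(m)\,\bar\Phi(m+bo)\,h(m)\,dm, \tag{4}$$
where
$$w(m)=\tfrac{\gamma}{a}\,\phi\big(o-\tfrac ma\big)-\tfrac{1-\gamma}{b}\,\phi\big(o+\tfrac mb\big),\qquad h(m)=\Pr[M\le m\mid V_1>m+bo]. \tag{5}$$
For the menu that withholds everything, $h=1$ and the bound is exact. Hence $\int_0^\infty w(m)\bar\Phi(m+bo)\,dm=\Delta$.

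Up to an additive constant, the logarithm of the ratio of the two terms of $w$ is
$$om(1/a+1/b)+\tfrac12m^2(1/b^2-1/a^2).$$
This is nondecreasing for $m\ge0$, because $a\ge b$. Since $\Delta>0$, there is a finite $m^*\ge0$ with $w\le0$ on $(0,m^*)$ and $w\ge0$ on $(m^*,\infty)$.

The function $h$ is nondecreasing by Lemma 2. It is positive because $d_1>0$ and $V$ is nonsingular. Therefore $w(m)h(m)\ge w(m)h(m^*)$ for all $m>0$, and (4) is at least $h(m^*)\Delta>0$. □

Conversely, suppose that $\gamma<(\pi-\theta)/(\pi+\theta)$, and take $n$ identical options. Every menu with a free option earns $r_1<1/2$, so none is optimal. Together with Lemmas 1 and 3, this proves our first theorem.

**Theorem 1.** *If $1/2\le\rho<1$, then $\gamma_n(\rho)=(\pi-\theta)/(\pi+\theta)$ for all $n\ge1$. Above this threshold, every option with $\rho_j=\rho$ is free in every optimal menu.*

*Remark 1.* Theorem 2 of [6] gives the one-option threshold as $1/(1+\sqrt{2-2\rho})$. That value comes from the first-order condition at $c=0$. It agrees with ours at $\rho=1/2$, but the condition is not sufficient in general. For $\rho=0.8$, it gives $0.613$, whereas Theorem 1 gives $0.660$. At $\gamma=0.63$, a free option earns about $0.491$, and large costs earn nearly $0.5$.

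### 3.2 Moderate correlation, $0<\rho<1/2$

Now $a<b$, and $\eta=1/a^2-1/b^2>0$. Define $t$ and $L$ by
$$\bar\Phi(t)=\frac1{4n},\qquad L=e^{\eta t^2/2}.$$
By the union bound, $\Pr[\max_jV_j>t]\le1/4$. All constants in this subsection depend only on $\rho$. We show that the critical value of $\kappa$ has order $L$.

**Lemma 4.** *There is a constant $C$ such that, if an optimal menu has no free option, then $\kappa\le CL$.*

*Proof.* Since $L\ge1$, we may assume that $\gamma\ge4/5$. Put $\delta=1/20$ and $T=t/a$. We have $T>1$, because $t>0.67$ and $a<1/\sqrt3$.

The optimal revenue is at least $r_1\ge(1+\gamma)/3\ge3/5$. By Equation 3, it is at most $\frac12+\delta+\frac12\Pr[A\ge2\delta]$. Hence
$$\Pr[A\ge2\delta]\ge1/10. \tag{6}$$

*The first-order condition.* Let $J$ be the almost surely unique index attaining $A$. Let $k_j=a_j/b_j$ and $k=k_1<1$, so that $k_j\ge k$ and $B\ge k_JA$.

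Because no option is free, we may lower every finite $d_j$ by $\varepsilon b_j$. This raises $B$ at rate 1 and $A$ at rate $1/k_J$. Differentiating Equation 3 by dominated convergence, we find that optimality requires
$$\kappa\,\mathbb E[\phi(A)/k_J;\,A>0]\le\mathbb E[\phi(B);\,A>0]. \tag{7}$$
Define
$$\nu(x,y)=\mathbb E[1/k_J;\,x<A\le y],\qquad I=\mathbb E[\phi(A)/k_J;\,\delta<A\le T].$$
The left side of (7) is at least $\kappa I$. It suffices to show that $I>0$ and that the right side is $O(LI)$.

*Lower bounds on $I$.* The Gaussian Poincaré inequality [3] states that $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|^2$ for a standard normal vector $Z$ and Lipschitz $F$. Write $V_j=e_j\cdot Z$ with unit vectors $e_j$, and let $F$ be $A$ truncated to $[x,y]$. Almost surely, $|\nabla F|^2$ equals $a_J^{-2}$ when $x<A<y$ and vanishes otherwise. Also,
$$a_j^{-2}=\frac{1+\rho_j}{\rho_jk_j}\le\frac2{\rho k_j}. \tag{8}$$
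Since $\operatorname{Var}F\ge(y-x)^2\Pr[A\le x]\Pr[A\ge y]$, we obtain
$$\nu(x,y)\ge\tfrac\rho2(y-x)^2\Pr[A\le x]\Pr[A\ge y]. \tag{9}$$

We claim that, with $\alpha=\rho\delta^2/20$,
$$\nu(\delta,2\delta)\ge\alpha\Pr[A\le\delta],\qquad \nu(T-\delta,T)\ge\alpha\Pr[A>T].$$
The first inequality follows from (6) and (9). The second follows from (9) if $\Pr[A\le T-\delta]\ge1/2$.

Otherwise, the event that $A>T-\delta$ and $\max_jV_j\le t$ has probability at least $1/4$. On this event, $T/2<A\le t/a_J\le T$, and so $1/a_J\ge1/(2a)$. By (8), $\nu(T-\delta,T)\ge\rho/(32a^2)\ge\alpha$, which proves the claim. Consequently,
$$I\ge\alpha\,\phi(2\delta)\Pr[A\le\delta]>0,\qquad I\ge\alpha\,\phi(T)\Pr[A>T]. \tag{10}$$

*The right side of (7).* Note that $\phi(kx)\le L\phi(x)$ for $0\le x\le T$. We split according to the value of $A$.

- The range $0<A\le\delta$ contributes at most $\Pr[A\le\delta]$, which is $O(I)$ by (10).
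- The range $A>T$ contributes at most $\phi(kT)\Pr[A>T]$, which is $O(LI)$ by (10).
- For $\delta<A\le T$, let $C_0=\sup_{u\ge1}ue^{-(u^2-1)\delta^2/2}$. Considering $k_J\le1$ and $k_J>1$ separately gives $k_J\phi(k_JA)\le C_0\phi(kA)\le C_0L\phi(A)$. This range contributes at most $C_0LI$.

The sum is $O(LI)$, as required. □

For the matching bound, we take options that are independent given $X$.

**Lemma 5.** *Suppose that all $\rho_j$ equal $\rho$ and the $V_j$ are independent. Then every optimal menu has equal costs. There is a constant $C'>0$ such that these costs are positive whenever $\kappa<C'L$.*

*Proof.* Here $A=M/a$ and $B=M/b$. With $w$ as in (5) and $o=0$,
$$r=\tfrac12+\int_0^\infty w(m)\Pr[M>m]\,dm,\qquad \Pr[M\le m]=\prod_j\Phi(m+d_j).$$
Because $a<b$, there is a finite $m^*\ge0$ with $w>0$ on $(0,m^*)$ and $w<0$ on $(m^*,\infty)$.

Suppose that the costs are unequal. Replace them by the common cost that preserves $\Pr[M\le m^*]$. Define $f_u$ on $(-\infty,0]$ by $f_u(\ln\Phi(x))=\ln\Phi(x+u)$ and $f_u(0)=0$. Its derivative at $\ln\Phi(x)$ is $\lambda(-x-u)/\lambda(-x)$. By strict log-concavity of $\lambda$, the function $f_u$ is strictly concave for $u>0$ and strictly convex for $u<0$. Now
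$$\ln\Pr[M\le m^*+u]=\sum_jf_u\big(\ln\Phi(m^*+d_j)\big).$$
By Jensen's inequality, the replacement strictly lowers $\Pr[M>m]$ for $m>m^*$ and raises it for $m<m^*$. Revenue strictly increases, so optimal costs are equal.

It remains to exclude $d=0$. Raising all $d_j$ from 0 changes revenue at rate $-\mathbb E[w(M);M>0]$, where $M=\max_jV_j$. Since $\Pr[0<M\le t]\ge1/4$,
$$\mathbb E[\phi(M/b);M>0]\ge\phi(t/b)/4 .$$
For $0<m\le t$, monotonicity of $\lambda$ gives $\phi(m)/\phi(t)\le4n\bar\Phi(m)$. Furthermore, $\Pr[n\bar\Phi(M)>x]=(1-x/n)_+^n\le e^{-x}$. Therefore
$$\mathbb E[\phi(M/a);M>0]\le\phi(t/a)\Big(1+\mathbb E\big[(4n\bar\Phi(M))^{1/a^2}\big]\Big)=O(\phi(t/a)).$$
As $\phi(t/b)=L\phi(t/a)$, the rate is positive when $\kappa/L$ is below a suitable constant. □

The estimate $\bar\Phi(t)\sim\phi(t)/t$ gives $e^{t^2/2}=\Theta(n/\sqrt{\ln n})$. Lemmas 4 and 5 now yield the following.

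**Theorem 2.** *For fixed $0<\rho<1/2$, as $n\to\infty$,*
$$1-\gamma_n(\rho)=\Theta\left(\Big(\frac{\sqrt{\ln n}}{n}\Big)^{\eta}\right),\qquad \eta=\frac{(1+\rho)(1-2\rho)}{\rho^2(1-\rho)} .$$

### 3.3 Zero or negative correlation, $\rho\le0$

Let all $\rho_j$ equal $\rho$, so that $a\le0<b$. Let $V_j=e_j\cdot Z$, where $Z$ is standard normal in the plane and $e_1,e_2,e_3$ are unit vectors at mutual angles of $120^\circ$. When all three options are free, nobody abstains. Small costs then lose users only at second order.

**Lemma 6.** *In this example, for all $\gamma$ sufficiently close to 1, every optimal menu has three equal positive costs.*

*Proof.* Let $\ell=1-q$. By Equation 1, the provider maximizes $s-\kappa\ell$.

A finite cost vector can be written uniquely as $d_j=u+e_j\cdot y$, where $u\ge0$ is the mean of the $d_j$ and $y\in\mathbb R^2$. Let $K=\{z:e_j\cdot z\le1\text{ for all }j\}$, an equilateral triangle centered at 0. Put $G(v,y)=\Pr[Z\in y+vK]$ for $v\ge0$, and $G(v,y)=0$ for $v<0$. Then
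$$s(u,y)=\int_0^\infty\phi(x)G(u+bx,y)\,dx,\qquad \ell(u,y)=\int_0^\infty\phi(x)G(u+ax,y)\,dx .$$
We have $\ell(u,0)\le G(u,0)=O(u^2)$, while $s(u,0)$ has positive derivative at $u=0$. Thus $d=0$ is never optimal.

An optimal $d$ satisfies $\kappa\ell(d)\le s(d)-s(0)\le1$. The function $\ell$ is continuous on $[0,\infty]^3$ and vanishes only at 0. Hence, uniformly over optimal menus, $d\to0$ as $\gamma\to1$. The same inequality then gives $\kappa\ell(d)\to0$.

We compare $(u,y)$ with $(u,0)$. Let $\phi_2$ be the density of $Z$. The function $s$ is smooth in $y$, with derivatives jointly continuous in $(u,y)$. It is invariant under rotation of $y$ by $120^\circ$. At $y=0$, its gradient in $y$ therefore vanishes, and its Hessian is a multiple of the identity. That multiple is negative, because the divergence theorem gives
$$\nabla_y^2G(v,0)=\int_{vK}\nabla^2\phi_2=-v\int_{\partial(vK)}\phi_2<0\qquad(v>0),$$
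where $\nabla^2$ is the Laplacian. So there is $\alpha>0$ with $s(u,0)-s(u,y)\ge\alpha|y|^2$ for all small $(u,y)$.

Next, $Z$ has mean 0 conditional on $vK$, and Jensen's inequality gives
$$G(v,y)=e^{-|y|^2/2}\int_{vK}e^{-y\cdot z}\phi_2(z)\,dz\ge e^{-|y|^2/2}G(v,0).$$
Moving from an optimal $(u,y)$ to $(u,0)$ thus raises the objective by at least
$$\alpha|y|^2-\kappa\,\ell(u,y)\big(e^{|y|^2/2}-1\big).$$
For $\gamma$ near 1, this is positive unless $y=0$. Hence $y=0$ and $u>0$. □

Duplicating an option changes nothing, since only the cheapest copy matters. Lemma 1 therefore gives the last case.

**Theorem 3.** *If $-1<\rho\le0$, then $\gamma_n(\rho)=1$ for all $n\ge3$.*

*Remark 2.* At $\rho=0$, each of the three options is independent of the targeted service. By [6], each would be free for $\gamma\ge\sqrt2-1$ if it were the only one. When all three are available, no threshold below 1 guarantees that any is free.

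## 4 The value of imposing costs

Section 3 shows that a provider may want to make every option costly. We now ask how much it would lose under a rule that every offered option be free. Let $r^*$ be the optimal revenue, and let $r^0$ be the best revenue over menus in $\{0,\infty\}^n$.

**Theorem 4.** *In every market and for every $\gamma$, we have $r^*\le\frac43r^0$. The constant cannot be improved, even for independent utilities.*

*Proof.* Fix any menu, with shares $q$ and $s\le1/2$ and revenue $r$. Making all options free retains every participating user, so $r^0\ge\max(1/2,\,r_1,\,\gamma q)$. Equation 1 gives
$$r\le\frac{1+\gamma}2\qquad\text{and}\qquad r\le r^0+\frac{1-\gamma}2. \tag{11}$$
If $\rho\le0$, then $r_1\ge3(1+\gamma)/8$, and the first inequality suffices.

Suppose that $\rho>0$, and let $k=\min(1,\rho/(1-\rho))$. Then $B_+\ge kA_+$. Concavity of $\Phi$ on $[0,\infty)$ gives $\Phi(B_+)-\frac12\ge k(\Phi(A_+)-\frac12)$. Taking expectations, we get $s\le\frac12-k(q-\frac12)$. Since $\frac12\le q\le1$,
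$$r\le\max\left(\frac12,\ \frac{1+\gamma-(1-\gamma)k}2\right). \tag{12}$$

If $\rho\ge1/2$, this reads $r\le\max(1/2,\gamma)$, which suffices for $\gamma\le2/3$. For larger $\gamma$, we have $(1-\gamma)/2<1/6\le r^0/3$, and (11) applies.

Finally, let $0<\rho<1/2$, so that $r_1\ge(1+\gamma)/3$. If $1-\gamma\le\frac29(1+\gamma)$, then $(1-\gamma)/2\le r_1/3$, and (11) applies again. Otherwise, $1-\gamma>\frac2{3\pi}(1+\gamma)$. Also, $k\ge\cot\theta\ge\pi/2-\theta$. The second term in (12) is then at most
$$\frac{1+\gamma}2\left(1-\frac2{3\pi}\Big(\frac\pi2-\theta\Big)\right)=\frac43r_1 .$$

For tightness, take independent utilities and $\gamma=1/3$. Offering $j$ free options earns $\frac{1+j/3}{j+1}(1-2^{-j-1})$. This is $1/2$ for $j=0,1$, is $35/72$ for $j=2$, and is less than $1/2$ for $j\ge3$. Thus $r^0=1/2$.

Now give every option the cost $\sqrt{2\ln n}-\varepsilon$. As $n\to\infty$, the best net private utility converges in probability to $\varepsilon>0$. Hence $q\to1$ and $s\to\bar\Phi(\varepsilon)$. Letting $\varepsilon\to0$ shows that $r^*\to(1+\gamma)/2=2/3$. □

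*Remark 3.* The limit $r^*\to(1+\gamma)/2$ holds for every fixed $\gamma$, whereas a single free option forces $s\le3/8$. So even with fully independent utilities, no option is free once $n$ is large enough.

## 5 Competing providers

The game in [6] specifies demand through chosen functional forms. Lemma 3 lets us instead derive demand from users' utilities.

There are $N$ providers, each with its own targeted service and privacy options. A user's utilities for one provider's services form a market, and these vectors are independent across providers. The providers choose menus simultaneously. Each user then selects the best service overall or abstains.

**Theorem 5.** *Suppose that all of a provider's options have the same correlation $\rho\ge1/2$ with its targeted service, and that $\gamma>(\pi-\theta)/(\pi+\theta)$. Then making all options free is strictly dominant for that provider. If the providers are identical and $2^{-N}<(1-\gamma)/2$, each earns strictly less in the resulting equilibrium than it would if none offered privacy.*

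*Proof.* Fix the rivals' menus. Let $o\ge0$ be the best utility that a user can obtain from a rival or by abstaining. It is independent of the user's utilities for this provider. Conditional on $o$, Lemma 3 shows that making any non-free option free strictly increases revenue. Averaging over $o$ and repeating for each option proves dominance.

Now let the providers be identical. Without privacy, their total revenue is $1-2^{-N}$. In equilibrium, a user is targeted only if her best targeted utility exceeds her best utility among the providers' first options. By symmetry, this has probability $1/2$. Total revenue is therefore at most $(1+\gamma)/2<1-2^{-N}$. In both cases, the providers share revenue equally. □

## 6 Conclusion

Under standard normal utilities, the case for free privacy extends to any number of options, with a threshold below 1, exactly when the least correlation with the targeted service is at least $1/2$. Below that correlation, a provider with enough options may prefer to make all of them costly. Requiring every offered option to be free would reduce a single provider's optimal revenue by at most a quarter, although the provider might respond by withdrawing options.

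Two questions remain. First, we have assumed that all private users are equally valuable, and we do not know whether the factor $4/3$ holds when options earn different amounts. Second, our thresholds rely on zero means and equal variances. Applying them to a real site would require extending them to utility distributions estimated from that site's users.
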